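\documentclass[12pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\Len}{\mathrm{Len}}
\newcommand{\se}{\mathrm{se}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\oT}{\overline{\Theta}}
\allowdisplaybreaks

\title{Finite-sample minimax rates and confidence bands for the interval-censored functional Cox model over bounded convex classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
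When an event time is interval-censored and a covariate is a curve, investigators want to know where along the curve its effect lies. This calls for a simultaneous confidence band for the coefficient function of the functional Cox model, a problem left open by Xu and Sang (2026). We obtain such a band from a finite-sample minimax theorem. Suppose that the covariates are bounded and time-independent, and that the parameter lies in a known convex set on which the coefficients are bounded in norm and the log cumulative baseline hazard is bounded over the examination window. Then, for every sample size, design and bounded linear functional, the minimax expected length of a confidence interval equals an explicit modulus of continuity up to constant factors. Examinations may be arbitrarily numerous, arbitrarily close and arbitrarily related to the covariates. Le Cam's two-point bound is therefore attained, although the family of distributions is not convex. The resulting band has guaranteed coverage at every sample size $n$. For a H\"older continuous kernel, its width at each point is at most a multiple of $(\log n)^{1/2}$ times the minimax length for that point alone, plus $O(n^{-1})$, and the logarithmic term in its rate is shown to be necessary in a Sobolev example. We also give designs on which penalized maximum likelihood is inconsistent while the intervals shrink polynomially, a convex programming construction for separated examinations, and a valid band for time-dependent covariates of bounded variation.
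\end{abstract}

\section{Introduction}
In many cohort studies the onset of a disease is detected only at clinic visits, and the risk factors include a curve or an image. In the Alzheimer's Disease Neuroimaging Initiative, for instance, cognitive status is assessed intermittently and cortical thickness is measured across the brain. The functional Cox model describes the effect of such a covariate by a coefficient function $\beta$. A global test can show that $\beta$ is not identically zero, but the scientific question is which regions carry the effect. Answering it with control of the error rate requires intervals for the values $\beta(s)$ that hold simultaneously, and one would like to know how short they can be.

For scalar covariates, likelihood theory under interval censoring is due to \citet{Huang1996} and \citet{Zeng2016}, among others. \citet{Ma2005} added a smooth covariate effect and estimated it at rate $n^{-1/3}$. For functional covariates and right-censored data, \citet{Qu2016} found the minimax prediction rate, and \citet{Hao2021} developed inference under conditions that link the penalty to the covariance operator. \citet{Xu2026} introduced penalized maximum likelihood for the interval-censored functional Cox model, with an overall $n^{-1/3}$ rate and a global test. \citet{Lou2026} studied a version with latent subgroups. Asymptotic bands for the slope of an uncensored functional linear model appear in \citet{Imaizumi2019}, \citet{Babii2020} and \citet{Dette2024}.

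A separate literature determines the difficulty of estimating a linear functional from the hardest pair of parameter values. \citet{Donoho1991} treated convex families of distributions, and \citet{Donoho1994} treated Gaussian linear models with a convex parameter set; see also \citet{Cai2004} and \citet{Armstrong2018}. \citet{Juditsky2009} gave a finite-sample theory for Gaussian, Poisson and discrete observations whose means are affine in the parameter. \citet{Polyanskiy2021} applied this duality to interval censoring without covariates. \citet{Hirshberg2020} pointed out that a nonlinear link destroys the convexity on which such arguments rest, and obtained asymptotic results by linearizing at a sufficiently accurate pilot estimator.

\citet[Section 8]{Xu2026} pose the construction of a band as an open problem, and name the slow convergence of the estimated baseline hazard as the obstacle. The theory just described does not resolve it, for three reasons. First, the probabilities of the censoring intervals are nonlinear in the parameter. Second, when examination times depend on the covariates, an estimator that fits well on average may fit badly on the few subjects who are informative about $\beta(s)$, so linearizing at it can fail. Finally, closely spaced examinations measure increments of the baseline hazard much more accurately than its level. An optimal method must use this information even though the individual increments cannot be estimated with small relative error.

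We show that the hardest pair nevertheless determines the answer. For bounded time-independent covariates and a known bounded convex parameter set, the minimax length of a confidence interval for any bounded linear functional is within constant factors of a modulus of continuity. The constants do not depend on the sample size, the design, the functional or the confidence level. We assume no smoothness of the baseline hazard, no decay or alignment of eigenvalues, and no identifiability. Two devices give the upper bound. One is a pilot fit weighted by the absolute values of the final estimator's own weights, which keeps the linearization error at the level of the noise whether or not the pilot is consistent. The other is a matching step that extracts the information in short intervals. To our knowledge, the consequences include the first simultaneous band for this model.

Section \ref{sec:model} defines the model and the modulus, and Section \ref{sec:estimation} constructs the estimator. Section \ref{sec:theory} contains the minimax theorem, the band, and comparisons with uncensored data and with penalized likelihood. Section \ref{sec:infer} deals with computation, critical values and time-dependent covariates. Limitations are discussed in Section \ref{sec:discussion}, and the proofs follow in the Supplementary Material.

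\section{Data, Model and Modulus of Continuity}\label{sec:model}
Subject $i$ ($i=1,\ldots,n$) has covariates $X_i\in\mathbb{R}^p$ and $Z_i\in L_2(\cS)$, and examination times $U_{i1}<\cdots<U_{iM_i}$ in a window $[\tau_0,\tau]$, where $M_i\geq1$ and $\tau_0>0$. These quantities form the \emph{design}, which is observed. Probabilities are conditional on the design unless we say otherwise. The event times $T_i$ are independent, with
\begin{equation}\label{eq:cox}
\pr_\theta(T_i>t)=\exp\left[-\Lambda(t)\exp\left\{\alpha^\top X_i+\int_{\cS}\beta(s)Z_i(s)\,\mathrm{d}s\right\}\right].
\end{equation}
We observe $Y_{ik}=I(T_i\leq U_{ik})$. Equivalently, with $U_{i0}=0$ and $U_{i,M_i+1}=\infty$, we observe the index $J_i\in\{0,\ldots,M_i\}$ for which $U_{iJ_i}<T_i\leq U_{i,J_i+1}$.

Write $\Psi=\log\Lambda$ on $[\tau_0,\tau]$ and $\theta=(\alpha,\beta,\Psi)$. Let $\cH$ be a Hilbert space with reproducing kernel $K$, and put $K_s=K(s,\cdot)$. For $R,B>0$, define
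\[
\oT=\bigl\{\theta:\ \|\alpha\|^2+\|\beta\|_{\cH}^2\leq R^2,\ \ \Psi\text{ is nondecreasing and right-continuous},\ |\Psi|\leq B\bigr\},
\]
where $\|\cdot\|$ is the Euclidean norm. The parameter space $\Theta$ is a convex subset of $\oT$. With $G(x)=1-\exp(-e^x)$ and $g=G'$, we have $E_\theta(Y_{ik})=G\{x_{ik}(\theta)\}$, where
\[
x_{ik}(\theta)=\alpha^\top X_i+\int_{\cS}\beta(s)Z_i(s)\,\mathrm{d}s+\Psi(U_{ik}).
\]
Let $\cX$ be the closure of the set of vectors $x(\theta)$, $\theta\in\oT$. For $1\leq k<M_i$, let $D_{ik}(\theta)=\Psi(U_{i,k+1})-\Psi(U_{ik})\geq0$.

Using a prime for quantities evaluated at $\theta'$, and the convention $0/0=0$, set
\[
\rho(\theta,\theta')^2=\sum_{i=1}^n\left\{(x_{i1}-x'_{i1})^2+\sum_{k=1}^{M_i-1}\frac{(D_{ik}-D'_{ik})^2}{D_{ik}+D'_{ik}}\right\}.
\]
Let $L$ be a bounded affine functional on $\Theta$. Examples are $\beta(s)$, the integral of $\beta$ over a region, a component of $\alpha$, and the log cumulative hazard of a new subject at a given time in the window. The modulus of continuity of $L$ is
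\[
\omega(z)=\sup\{L(\theta)-L(\theta'):\ \theta,\theta'\in\Theta,\ \rho(\theta,\theta')\leq z\}.
\]
It depends on the data only through the design, and it is the value of a convex program because $\rho^2$ is jointly convex. Shrinking a pair towards its midpoint multiplies $\rho$ and $L(\theta)-L(\theta')$ by the same factor. Hence, for all $\theta,\theta'\in\Theta$ and $0<z\leq z'$,
\begin{equation}\label{eq:scale}
L(\theta)-L(\theta')\leq\omega(z)\max\{1,\rho(\theta,\theta')/z\},\qquad \omega(z')\leq(z'/z)\,\omega(z).
\end{equation}

An interval or band is \emph{honest} at level $1-a$ if its coverage probability is at least $1-a$ for every $\theta\in\Theta$. Let $\Len_a(L)$ be the infimum, over honest and possibly randomized intervals for $L(\theta)$, of the supremum over $\Theta$ of the expected length. We take $0<a\leq1/4$ throughout.

\section{Estimation Procedure}\label{sec:estimation}
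\subsection{Weighted Pilot and One-Step Estimator}\label{sec:pilot}
The basic task is to estimate a sum
\begin{equation}\label{eq:sum}
S(x)=\sum_r w_r\,\varphi(x_{[r]})
\end{equation}
at the true index vector. The weights $w_r$ are known and $\varphi$ is a smooth function of two variables. Term $r$ refers to two examinations $r_1,r_2$ of one subject, possibly equal, and $x_{[r]}=(x_{r_1},x_{r_2})$. A linear combination of the $x_{ik}$ is the case $r_1=r_2$ and $\varphi(x,y)=x$.

Let $\overline G$ be a primitive of $G$. The pilot $\widetilde x$ maximizes over $\cX$ the concave quasi-likelihood
\begin{equation}\label{eq:pilot}
\sum_r|w_r|\sum_{j=1}^2\{Y_{r_j}x_{r_j}-\overline G(x_{r_j})\},
\end{equation}
and the one-step estimator is
\begin{equation}\label{eq:onestep}
\widehat S=\sum_r w_r\left\{\varphi(\widetilde x_{[r]})+\sum_{j=1}^2\partial_j\varphi(\widetilde x_{[r]})\,\frac{Y_{r_j}-G(\widetilde x_{r_j})}{g(\widetilde x_{r_j})}\right\}.
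\end{equation}
The Taylor remainder in \eqref{eq:onestep} is bounded by a multiple of the squared pilot error weighted by $|w_r|$, and this is the loss that \eqref{eq:pilot} controls. Fitting a nuisance parameter under a loss adapted to the target is a known idea; see \citet{Tan2020}. Here it gives an error of order $\|w\|$ for every weight vector, however concentrated (Lemma \ref{lem:linear}).

\subsection{Selection of the Weights}\label{sec:weights}
Fix $z\geq1$. If $\omega(z)=0$, then $L$ is constant by \eqref{eq:scale} and we use that constant as the estimator. Otherwise put $\mu=\omega(z)/z^2$, and consider functionals
\[
F(\theta)=F_1(\theta)+F_2(\theta),\qquad F_1(\theta)=\sum_iw_ix_{i1}(\theta),\qquad F_2(\theta)=\sum_{i}\sum_{k=1}^{M_i-1}v_{ik}D_{ik}(\theta).
\]
Choose $(w,v)$, with $|v_{ik}|\leq1$, such that for all $\theta,\theta'\in\Theta$,
\begin{equation}\label{eq:dual}
L(\theta)-L(\theta')-2\mu\{F(\theta)-F(\theta')\}+\mu\Bigl\{\|w\|^2+\sum_{i,k}v_{ik}^2(D_{ik}+D'_{ik})\Bigr\}\leq\omega(z).
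\end{equation}
Section \ref{sec:proofmain} shows that such weights exist, by a duality argument of the kind used by \citet{Donoho1994} and \citet{Juditsky2009}. Let $L_0$ be the midpoint of the range of $L-2\mu F$ over $\Theta$. Let $\widehat F_1$ be the estimator \eqref{eq:onestep} of $F_1$.

\subsection{The Matching Step}
The functional $F_2$ needs different treatment. Condition \eqref{eq:dual} controls $\sum v_{ik}^2D_{ik}$, which can be far smaller than $\sum v_{ik}^2$. Define the smooth positive function
\[
q(x,y)=\left[\int_0^1g\{x+t(y-x)\}\,\mathrm{d}t\right]^{-1},
\]
which equals $(y-x)/\{G(y)-G(x)\}$ when $x\neq y$. Put $f_{ik}(\theta)=v_{ik}\,q\{x_{ik}(\theta),x_{i,k+1}(\theta)\}$ for $1\leq k<M_i$, and $v_{ik}=f_{ik}=0$ for $k\in\{0,M_i\}$. Then
\begin{equation}\label{eq:unbiased}
F_2(\theta)=E_\theta\Bigl\{\sum_if_{iJ_i}(\theta)\Bigr\}.
\end{equation}
The sum inside the expectation has the form \eqref{eq:sum}, but its weights depend on the outcomes that \eqref{eq:onestep} would use. We remove this dependence by transferring the sum to other subjects.

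Split the subjects into sets $I_+$ and $I_-$ by independent fair signs $\xi_i$. Among all choices of one index $k_i\in\{0,\ldots,M_i\}$ for each $i\in I_-$, let $\widehat k$ be the lexicographically first minimizer of
\begin{equation}\label{eq:match}
\Delta(k)=\sum_{i\in I_-}v_{ik_i}^2+\sup_{\theta\in\Theta}\Bigl|\sum_{i\in I_+}f_{iJ_i}(\theta)-\sum_{i\in I_-}f_{ik_i}(\theta)\Bigr|.
\end{equation}
This choice does not use the outcomes in $I_-$. A good match exists with high probability because those unused outcomes themselves provide one. Let $\widehat F_2$ be twice the estimator \eqref{eq:onestep} of $\sum_{i\in I_-}f_{i\widehat k_i}(\theta)$. The final estimator is
\[
\widehat L_z=L_0+2\mu(\widehat F_1+\widehat F_2).
\]

\section{Theoretical Results}\label{sec:theory}
\subsection{Regularity Conditions}
The main theorem needs only the first two of the following conditions.

\begin{condition}\label{c:space}
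The set $\Theta$ is a known nonempty convex subset of $\oT$, with $R$ and $B$ known.
\end{condition}

\begin{condition}\label{c:bounded}
The domain $\cS$ is a compact subset of a Euclidean space and $K$ is continuous. For some constant $\kappa$, $\|X_i\|\leq\kappa$ and $\|Z_i\|_{L_2}\leq\kappa$ for all $i$.
\end{condition}

\begin{condition}\label{c:holder}
For some $\gamma>0$, $\|K_s-K_{s'}\|_{\cH}\leq\kappa\|s-s'\|^\gamma$ for all $s,s'\in\cS$.
\end{condition}

\begin{condition}\label{c:overlap}
The subjects' designs are independent and identically distributed. There are a rule that selects one examination time $V$ from a subject's design, a probability measure $\Pi$ and a constant $c_1>0$ such that $\pr(V\in\cdot\mid X,Z)\geq c_1\Pi(\cdot)$ almost surely.
\end{condition}

\begin{condition}\label{c:sep}
For some $c_0>0$, $U_{i,k+1}-U_{ik}\geq c_0$ for all $i$ and $1\leq k<M_i$.
\end{condition}

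Condition \ref{c:space} allows any further convex restriction, such as a sign constraint on $\beta$ or a Lipschitz bound on $\Psi$. Some bound on $\beta$ is unavoidable. If $f\in\cH$ satisfies $\int fZ_i=0$ for all $i$ and $f(s)\neq0$, then the modulus of $\beta(s)$ over $\oT$ is at least $2R|f(s)|/\|f\|_{\cH}$. Condition \ref{c:overlap} requires no densities. It holds, for example, if every subject has probability at least $c_1$ of being examined at time $\tau$.

For time-independent covariates, the conditions of \citet{Xu2026} imply Conditions \ref{c:bounded}, \ref{c:overlap} and \ref{c:sep}, and place the true parameter in $\oT$ for some $R$ and $B$. We additionally take $R$ and $B$ as known. None of their asymptotic results is used below.

Positive constants $c,C,C_1,C_2$ depend only on $p,R,B,\tau,K,\cS$ and the constants in the assumptions in force. They never depend on $n$, the design, the subset $\Theta$ or the functional $L$. The values of $c$ and $C$ may change between lines, and $C_a$ may also depend on $a$.

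\subsection{Finite-Sample Properties}
\begin{theorem}\label{thm:main}
Suppose that Conditions \ref{c:space} and \ref{c:bounded} hold in model \eqref{eq:cox}. For every $n$, every design, every bounded affine functional $L$ and every $z\geq1$,
\[
\sup_{\theta\in\Theta}\pr_\theta\bigl\{|\widehat L_z-L(\theta)|>C_1\omega(z)\bigr\}\leq e^{-z^2}.
\]
Moreover, for $0<a\leq1/4$ and $z_a=\{\log(1/a)\}^{1/2}$,
\[
c\,\omega(z_a)\leq\Len_a(L)\leq2C_1\,\omega(z_a).
\]
\end{theorem}

The same constants serve for current status data, for monitoring at arbitrarily high frequency within the window, and for any mixture of the two. In every such design the order of the best attainable length can be calculated before any outcome is seen. The proof uses only that $G$ maps into $(0,1)$ and has three continuous derivatives, with $G'>0$. It therefore also covers the proportional odds model and, with one examination time, functional logistic and probit regression.

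We next construct the band. Choose grid points $s_1,\ldots,s_N$ such that each $s\in\cS$ has a grid point $[s]$ with $\|K_s-K_{[s]}\|_{\cH}\leq1/n$, with $N$ as small as possible. Put $z_n=\{\log(N/a)\}^{1/2}$. Write $\omega_s$ and $\widehat\beta(s)$ for the modulus and the estimator $\widehat L_{z_n}$ of the functional $\beta(s)$.

\begin{corollary}\label{cor:band}
Under Conditions \ref{c:space} and \ref{c:bounded}, the band
\begin{equation}\label{eq:band}
\widehat\beta([s])\pm\{C_1\omega_{[s]}(z_n)+R/n\},\qquad s\in\cS,
\end{equation}
is honest at level $1-a$ for every $n$ and every design. Its width at each $s$ is at most
\[
C(z_n/z_a)\,\Len_a\{\beta(s)\}+C/n.
\]
If Condition \ref{c:holder} also holds and $n\geq2$, then $z_n/z_a\leq C(\log n)^{1/2}$.
\end{corollary}

In particular, with probability at least $1-a$, the band gives the correct sign of $\beta$ at every location where it excludes zero. No limit distribution for an estimator of $\beta$ or $\Lambda$ is involved.

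We now ask how much the unknown baseline hazard and the censoring cost. In the Hilbert space $\mathbb{R}^p\times\cH$, let $W=(X,\int Z(s)K_s\,\mathrm{d}s)$ and $e_s=(0,K_s)$. For $\vartheta=(\alpha,\beta)$, the linear predictor is $\langle\vartheta,W\rangle$ and $\beta(s)=\langle\vartheta,e_s\rangle$. Let $\Sigma$ be the covariance operator of $W$, and define
\begin{equation}\label{eq:sigma}
\sigma_\lambda(s)=\{\lambda\langle e_s,(\Sigma+\lambda)^{-1}e_s\rangle\}^{1/2}
=\sup\bigl\{\beta(s):\|\vartheta\|^2+\lambda^{-1}\var\langle\vartheta,W\rangle\leq1\bigr\}.
\end{equation}
This quantity involves neither $\Lambda$ nor the examination times. It is nondecreasing in $\lambda$, and $\sigma_{A\lambda}\leq A^{1/2}\sigma_\lambda$ for $A\geq1$. If $\Sigma$ is injective, it tends to zero uniformly in $s$ as $\lambda\to0$, by the spectral theorem and Dini's theorem.

\begin{theorem}\label{thm:oracle}
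Suppose that Conditions \ref{c:space}--\ref{c:overlap} hold. Let $n\geq2$ and $\lambda_n=n^{-1}\log n$.

(i) With probability at least $1-1/n$ over the design, the width of \eqref{eq:band} is at most $C_a\{\sigma_{\lambda_n}(s)+1/n\}$ for all $s\in\cS$.

(ii) Let $\Theta=\oT$, and let $\theta_0$ satisfy $\|\vartheta_0\|\leq R/2$ and $|\Psi_0|\leq B/2$. Every interval for $\beta(s)$ that is honest on average over the design has expected length at least $c\,\sigma_{1/n}(s)$ under $\theta_0$. This remains true if the interval may use the exact event times and knowledge of $\Lambda$ up to a constant factor.
\end{theorem}

Under Condition \ref{c:overlap}, then, the slow convergence of baseline estimators has no effect on the rate for $\beta(s)$. Part (ii) holds at each such $\theta_0$, so an honest procedure cannot gain more than the logarithmic factor when $\beta_0$ happens to be smoother than required. The next example shows that the logarithm in $\lambda_n$ cannot be removed in general.

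\begin{example}\label{ex:sobolev}
Let $\cS=[0,1]$, and let $\cH$ be the Sobolev space of integer order $m\geq1$. Let $\psi_1=1$, $\psi_{j+1}(s)=2^{1/2}\cos(j\pi s)$ and $Z=\sum_{j\geq1}j^{-\nu/2}A_j\psi_j$, where $\nu>1$ and the $A_j$ are independent and uniform on $[-3,3]$. Let $X$ be bounded and independent of $Z$. This is the untruncated form of the covariate model simulated by \citet{Xu2026}.
\end{example}

\begin{corollary}\label{cor:sobolev}
In Example \ref{ex:sobolev}, let $\Theta=\oT$ and suppose that Condition \ref{c:overlap} holds. Put $r_n=(n^{-1}\log n)^{(2m-1)/(4m+2\nu)}$. For all large $n$, the maximal width of \eqref{eq:band} is at most $C_ar_n$ with probability at least $1-1/n$. Every honest band, even one based on exact event times and a known $\Lambda$, has maximal width at least $cr_n$ with probability at least $1/4$ under some $\theta\in\oT$. Both probabilities include the randomness of the design.
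\end{corollary}

The penalized likelihood estimator of \citet{Xu2026} cannot replace $\widehat L_z$ in Theorem \ref{thm:main}.

\begin{theorem}\label{thm:mle}
Let $\cH$ be the Sobolev space of order $m$ on $[0,1]$, with no scalar covariates. Let $[\tau_0,\tau]=[1,3]$, $\Theta=\oT$ with $B\geq2$, $\beta_0=0$, $\Lambda_0(t)=t$ and $L(\theta)=\int\beta$. There are $\epsilon>0$ and current status designs satisfying Condition \ref{c:bounded}, with $n\to\infty$, for which $\omega(1)\leq Cn^{-1/8}$ and the following holds. With probability at least $1/2$, for every positive tuning parameter, every maximizer over $(\beta,\Lambda)$ of the loglikelihood penalized by $\int\{\beta^{(m)}\}^2$ has $|\int\beta|>\epsilon$.
\end{theorem}

In these designs the covariate determines the order in which most subjects attend a visit, so Condition \ref{c:overlap} and the conditions of \citet{Xu2026} fail. A wrong coefficient loosens the monotonicity constraint and lets the baseline hazard fit noise, which raises the loglikelihood by an amount of order $n^{1/3}$.

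\section{Statistical Inference}\label{sec:infer}
The matching step is combinatorial, and the constant $C_1$ is too large for practical use. Both can be avoided when examinations are separated. For weights $w=(w_{ik})$ on all examinations, let $b(w)$ be the half-length, and $L_0(w)$ the midpoint, of the range of $L(\theta)-\sum w_{ik}x_{ik}(\theta)$ over $\Theta$. For $L(\theta)=\beta(s)$ and $\Theta=\oT$, the extreme monotone functions are steps, so
\[
b(w)=R\Bigl\|e_s-\sum_{i,k}w_{ik}W_i\Bigr\|+B\max_{t,t'\in\mathbb{R}}\sum_{i,k}w_{ik}\{I(U_{ik}\geq t)-I(U_{ik}\geq t')\}.
\]
At each grid point, let $w$ minimize $b(w)+z_n\|w\|$. Define $\widetilde\beta(s)=L_0(w)+\widehat S$, where $\widehat S$ is the estimator \eqref{eq:onestep} of $\sum w_{ik}x_{ik}$. For $\Theta=\oT$ this takes two finite-dimensional convex programs, one for the weights and one for the pilot, and no sample splitting. The standard error is estimated by
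\[
\widehat{\se}^{\,2}=\sum_i\sum_{k,l}w_{ik}w_{il}\Gamma(\widetilde x_{ik},\widetilde x_{il}),\qquad
\Gamma(x,y)=\frac{G(x\wedge y)\{1-G(x\vee y)\}}{g(x)g(y)}.
\]
Let $\ell$ be the largest value of $\|w\|_\infty/\|w\|$ over the grid points. With $w$ and $\widehat{\se}$ taken at $[s]$, consider the bands
\begin{align}
&\widetilde\beta([s])\pm\{b(w)+C_2z_n\|w\|+R/n\},\label{eq:band2}\\
&\widetilde\beta([s])\pm\bigl[b(w)+\{2\log(2N/a)\}^{1/2}\,\widehat{\se}+R/n\bigr].\label{eq:band3}
\end{align}

\begin{theorem}\label{thm:convex}
Suppose that Conditions \ref{c:space}, \ref{c:bounded} and \ref{c:sep} hold with $\Theta=\oT$. Both bands satisfy the width bound of Corollary \ref{cor:band}, and \eqref{eq:band2} is honest at level $1-a$. At any $\theta\in\oT$ with $\pr_\theta(J_i=k)\geq\pi_0>0$ for all $i$ and $k$, the coverage probability of \eqref{eq:band3} is at least
\[
1-a-C\ell^{1/3}\{\log(2N/a)\}^{1/2}.
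\]
\end{theorem}

The band \eqref{eq:band3} contains no unspecified constant. Its coverage error is governed by the leverage $\ell$, which can be computed from the design. When the weights are spread evenly over the subjects, $\ell^{1/3}$ is of order $n^{-1/6}$.

The construction \eqref{eq:band2} also applies to the time-dependent covariates allowed by \citet{Xu2026}. In that model $E_\theta(Y_{ik})=G\{x_{ik}(\theta)\}$ with
\begin{equation}\label{eq:timedep}
x_{ik}(\theta)=\int_{\cS}\beta(s)Z_i(s)\,\mathrm{d}s+\log\int_0^{U_{ik}}\exp\{\alpha^\top X_i(t)\}\,\mathrm{d}\Lambda(t).
\end{equation}
The parameter now includes a nondecreasing right-continuous $\Lambda$ on $[0,\tau]$ with $\Lambda(0)=0$, subject to the bounds that define $\oT$. The set $\cX$ and the function $b(w)$ are defined from \eqref{eq:timedep}, and the pilot is no longer a convex program. Let $\sigma^Z_\lambda$ denote \eqref{eq:sigma} with the scalar covariates omitted.

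\begin{theorem}\label{thm:timedep}
In model \eqref{eq:timedep}, suppose that $M_i\leq M$ for a constant $M$, and that Condition \ref{c:bounded} holds with $\kappa$ bounding the supremum and the total variation of each $X_i(\cdot)$. Then \eqref{eq:band2} is honest at level $1-a$ for every $n$ and every design. Suppose also that Condition \ref{c:holder} holds, that the designs are independent and identically distributed, and that for some $c_1\in(0,1]$ and all $f\in\cH$,
\[
E\Bigl[\var\Bigl\{\int fZ\ \Big|\ X(\cdot),U_1\Bigr\}\Bigr]\geq c_1\var\Bigl(\int fZ\Bigr).
\]
Then, for $n\geq2$, the width is at most $C_a\{\sigma^Z_{\lambda_n}(s)+1/n\}$ for all $s$, with probability at least $1-1/n$ over the design.
\end{theorem}

\section{Discussion}\label{sec:discussion}
For bounded time-independent covariates and known bounded convex parameter sets, one modulus of continuity determines the minimax length of a confidence interval under every examination scheme in the window. This yields simultaneous bands at every sample size, and shows that under Condition \ref{c:overlap} the baseline hazard does not affect their rate.

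The results are sharp only up to constants, which grow quickly with $R$ and $B$. We do not claim semiparametric efficiency, and we have not studied numerical performance. We do not know a polynomial-time algorithm for the matching step. The bound on $\Psi$ excludes examinations at times when the cumulative hazard is arbitrarily close to zero; such examinations may be discarded without affecting coverage, but optimality then refers to the remaining data.

With time-dependent covariates, the set of index vectors need not be convex. Theorem \ref{thm:timedep} shows that honest bands still exist. Whether the two-point bound is attained for every design in that model remains open.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theHsection}{S.\arabic{section}}
\begin{center}{\Large\bf Supplementary Material}\end{center}

All coordinates of $\cX$ lie in an interval $[-B',B']$ with $B'\leq C$. On this interval $G$, $1-G$, $g$ and $q$ are bounded above and away from zero, and have bounded derivatives of the orders used. Several bounds below hold with probability at least $1-e^{-u}$ for $u\geq1$. Adding a constant to $u$ changes only $C$ in these bounds, so we intersect a bounded number of such events without comment. Outer probability is understood where needed.

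\section{Linearization}
\begin{lemma}\label{lem:entropy}
Under Conditions \ref{c:space} and \ref{c:bounded}, for every probability measure $Q$ on the examinations and every $\epsilon>0$, the logarithm of the $\epsilon$-covering number of $\cX$ in $L_2(Q)$ is at most $C/\epsilon$.
\end{lemma}

\begin{proof}
For the bounded monotone functions $\Psi$, this is Theorem 2.7.5 of \citet{vdVW1996}. The map $\beta\mapsto(\int\beta Z_i)_{ik}$ is the composition of the embedding $\cH\to L_2(\cS)$ and a map $L_2(\cS)\to L_2(Q)$. Their squared Hilbert--Schmidt norms are $\int K(s,s)\,\mathrm{d}s$ and at most $\kappa^2$. The map $\alpha\mapsto(\alpha^\top X_i)_{ik}$ has rank at most $p$ and norm at most $\kappa$. Thus $(\alpha,\beta)$ is mapped to the linear predictor by an operator of bounded trace norm, and the linear predictors lie in an ellipsoid with semi-axes $A/j$ ($j\geq1$), where $A\leq C$. The coordinates beyond $d=\lfloor A/\epsilon\rfloor$ contribute at most $\epsilon$. By comparison of volumes, the first $d$ coordinates have an $\epsilon$-net with at most $\prod_{j\leq d}\{3A/(j\epsilon)\}\leq e^{3A/\epsilon}$ points. Adding the two nets proves the claim.
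\end{proof}

In the next two lemmas the terms $r$ and the nonrandom weights $w\neq0$ are as in Section \ref{sec:pilot}, and each subject has at most $M$ terms. Constants may depend on $M$, $f$ and $\varphi$. Put
\[
d(x,x')^2=\|w\|^{-2}\sum_rw_r^2\|x_{[r]}-x'_{[r]}\|^2 .
\]

\begin{lemma}\label{lem:chain}
Let $\varepsilon_r\in[-1,1]$ be centred random variables, independent across subjects. Let $f$ be Lipschitz on $[-B',B']^2$, and put $\cE(x)=\sum_rw_r\varepsilon_rf(x_{[r]})$. For $x^0\in\cX$, $\eta>0$ and $u\geq1$, with probability at least $1-e^{-u}$,
\[
\sup_{x\in\cX}|\cE(x)|\leq C\|w\|u^{1/2},\qquad
\sup_{x\in\cX:\,d(x,x^0)\leq\eta}|\cE(x)-\cE(x^0)|\leq C\|w\|(\eta^{1/2}+\eta u^{1/2}).
\]
\end{lemma}

\begin{proof}
Apply Hoeffding's inequality to the subject totals. It shows that $\cE(x^0)$ has sub-Gaussian norm at most $C\|w\|$, and that $\cE(x)-\cE(x')$ has sub-Gaussian norm at most $C\|w\|d(x,x')$. Dudley's tail inequality \citep[Theorem 8.1.6]{Vershynin2018} then bounds the oscillation of $\cE$ on a set of diameter $D$, with probability at least $1-2e^{-u}$, by
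\[
C\|w\|\Bigl\{\int_0^D H(\epsilon)^{1/2}\,\mathrm{d}\epsilon+Du^{1/2}\Bigr\},
\]
where $H$ is the log covering number of the set. The metric $d/2^{1/2}$ is an $L_2(Q)$ metric, so $H(\epsilon)\leq C/\epsilon$ by Lemma \ref{lem:entropy}. This gives the second bound. The first follows because $\cX$ has bounded diameter.
\end{proof}

\begin{lemma}\label{lem:linear}
Let $x^0$ be the true index vector. Put $\varepsilon_{ik}=Y_{ik}-G(x^0_{ik})$ and
\[
\cN(x)=\sum_rw_r\sum_{j=1}^2\varepsilon_{r_j}\frac{\partial_j\varphi(x_{[r]})}{g(x_{r_j})},\qquad
\mathcal{Q}=\sum_r|w_r|\,\|\widetilde x_{[r]}-x^0_{[r]}\|^2.
\]
For $u\geq1$ and $\ell\geq\|w\|_\infty/\|w\|$, with probability at least $1-e^{-u}$,
\begin{align}
|\widehat S-S(x^0)|&\leq C\|w\|u^{1/2},\label{eq:lina}\\
|\widehat S-S(x^0)-\cN(x^0)|+\mathcal{Q}&\leq C\|w\|(\ell^{1/3}+\ell u).\label{eq:linb}
\end{align}
\end{lemma}

\begin{proof}
Write $\delta=\widetilde x-x^0$. Coordinatewise, $\{Y-G(\widetilde x)\}/g(\widetilde x)=\varepsilon/g(\widetilde x)-\delta+O(\delta^2)$. A Taylor expansion of $\varphi$ therefore gives
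\begin{equation}\label{eq:taylor}
|\widehat S-S(x^0)-\cN(\widetilde x)|\leq C\mathcal{Q}.
\end{equation}
The criterion \eqref{eq:pilot} is at least as large at $\widetilde x$ as at $x^0$, and $\overline G''\geq c$. Hence
\begin{equation}\label{eq:basic}
c\,\mathcal{Q}\leq\cE(\widetilde x)-\cE(x^0),\qquad\text{where }\ \cE(x)=\sum_r|w_r|\sum_{j=1}^2\varepsilon_{r_j}x_{r_j}.
\end{equation}
Each of $\cE$ and $\cN$ is a sum of two processes covered by Lemma \ref{lem:chain}. Its first bound, with \eqref{eq:taylor} and \eqref{eq:basic}, proves \eqref{eq:lina}.

For \eqref{eq:linb}, let $y=\ell^{1/3}+\ell u$ and $\eta=(\ell y)^{1/2}$, so that $\eta^{1/2}\leq y$ and $\eta u^{1/2}\leq y$. For each integer $k\geq0$, apply the second bound of Lemma \ref{lem:chain} with radius $2^k\eta$ and with $u+k+1$ in place of $u$. With probability at least $1-e^{-u}$, for all $k$ and all $x$ with $d(x,x^0)\leq2^k\eta$,
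\begin{equation}\label{eq:peel}
|\cE(x)-\cE(x^0)|+|\cN(x)-\cN(x^0)|\leq C2^k(k+2)^{1/2}y\|w\|.
\end{equation}
Let $k\geq0$ be the least integer with $d(\widetilde x,x^0)\leq2^k\eta$. We have $d(\widetilde x,x^0)^2\leq\ell\mathcal{Q}/\|w\|$. If $k\geq1$, then \eqref{eq:basic} and \eqref{eq:peel} give
\[
4^{k-1}y\leq\mathcal{Q}/\|w\|\leq C2^k(k+2)^{1/2}y,
\]
so $k\leq C$. Now \eqref{eq:linb} follows from \eqref{eq:taylor}--\eqref{eq:peel}.
\end{proof}

The proof of \eqref{eq:lina} uses only the boundedness of $\cX$ and a uniform bound on its entropy integral. It does not use convexity. The bound is trivial when $w=0$.

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:band}}\label{sec:proofmain}
We may assume that $\omega(z)>0$.

\emph{Existence of the weights.} Restrict $(w,v)$ to the compact box $|w_i|\leq2B'$, $|v_{ik}|\leq1$. The left side of \eqref{eq:dual} is convex and continuous in $(w,v)$. It is affine in the finite-dimensional vector $\{L(\theta),x(\theta),L(\theta'),x(\theta')\}$, which ranges over a convex set. For fixed $(\theta,\theta')$, it is minimized at $w_i=x_{i1}-x'_{i1}$ and $v_{ik}=(D_{ik}-D'_{ik})/(D_{ik}+D'_{ik})$. By \eqref{eq:scale}, the minimum is
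\[
L(\theta)-L(\theta')-\mu\rho^2\leq\omega(z)\{\max(1,\rho/z)-\rho^2/z^2\}\leq\omega(z).
\]
The minimax theorem of \citet{Sion1958} allows the minimum and the supremum to be interchanged, which gives weights satisfying \eqref{eq:dual}. Taking $\theta'=\theta$ in \eqref{eq:dual}, and separately dropping its nonnegative term, we obtain for all $\theta\in\Theta$
\begin{equation}\label{eq:weights}
\|w\|^2+2\sum_{i,k}v_{ik}^2D_{ik}(\theta)\leq z^2,\qquad |L(\theta)-L_0-2\mu F(\theta)|\leq\omega(z)/2 .
\end{equation}

\emph{Upper bound.} Let $\theta_0$ be the true value, and let $u=z^2+2\leq3z^2$. Each of the five events below fails with probability at most $e^{-u}$, and $5e^{-u}<e^{-z^2}$. Lemmas \ref{lem:chain} and \ref{lem:linear} are applied with at most one term per subject, so the constants do not depend on the $M_i$.

(a) By \eqref{eq:lina} and \eqref{eq:weights}, $|\widehat F_1-F_1(\theta_0)|\leq Cz^2$.

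(b) The variables $v_{iJ_i}^2$ are independent and lie in $[0,1]$. Their means sum to at most $C\sum v_{ik}^2D_{ik}(\theta_0)\leq Cz^2$. By Bernstein's inequality, $\sum_iv_{iJ_i}^2\leq Cz^2$.

(c) The variables $f_{iJ_i}(\theta_0)$ are independent and bounded by $C$, and their variances sum to at most $Cz^2$. By \eqref{eq:unbiased} and Bernstein's inequality, $|\sum_if_{iJ_i}(\theta_0)-F_2(\theta_0)|\leq Cz^2$.

(d) Condition on all the $J_i$ and apply Lemma \ref{lem:chain} to the signs $\xi_i$, with $f=q$. This gives
\[
\sup_{\theta\in\Theta}\Bigl|\sum_i\xi_if_{iJ_i}(\theta)\Bigr|\leq C\Bigl(u\sum_iv_{iJ_i}^2\Bigr)^{1/2}.
\]

(e) Condition on the signs and on $(J_i)_{i\in I_+}$. This fixes $\widehat k$ and leaves the distribution of the outcomes in $I_-$ unchanged. By \eqref{eq:lina} with $\varphi=q$,
\[
\Bigl|\widehat F_2-2\sum_{i\in I_-}f_{i\widehat k_i}(\theta_0)\Bigr|\leq C\Bigl(u\sum_{i\in I_-}v_{i\widehat k_i}^2\Bigr)^{1/2}.
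\]

Suppose that all five events occur. By (b) and (d), the choice $k_i=J_i$ has $\Delta(k)\leq Cz^2$. Hence $\Delta(\widehat k)\leq Cz^2$, and the right side of (e) is at most $Cz^2$. Using in turn (e), the bound on $\Delta(\widehat k)$, (d) and (c), we find
\begin{align*}
\widehat F_2&=2\sum_{i\in I_-}f_{i\widehat k_i}(\theta_0)+O(z^2)=2\sum_{i\in I_+}f_{iJ_i}(\theta_0)+O(z^2)\\
&=\sum_{i=1}^nf_{iJ_i}(\theta_0)+O(z^2)=F_2(\theta_0)+O(z^2).
\end{align*}
With (a) and \eqref{eq:weights}, this gives $|\widehat L_z-L(\theta_0)|\leq\omega(z)/2+C\mu z^2\leq C_1\omega(z)$. Taking $z=z_a>1$ gives the upper bound on $\Len_a(L)$.

\emph{Lower bound.} For any event $A$, the Kullback--Leibler divergence satisfies $P(A)\log\{1/P'(A)\}\leq\mathrm{KL}(P\,\|\,P')+\log2$. Suppose that $\mathrm{KL}(P_\theta\,\|\,P_{\bar\theta})\leq z_a^2/8$. Under $P_\theta$, an honest interval then misses $L(\bar\theta)$ with probability at most $1/8+1/2$, and misses $L(\theta)$ with probability at most $1/4$. Therefore
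\begin{equation}\label{eq:twopoint}
E_\theta(\text{length})\geq|L(\theta)-L(\bar\theta)|/8 .
\end{equation}

Now take $\theta,\theta'\in\Theta$ and $\bar\theta=(\theta+\theta')/2$. Let $\rho_i^2$ be the $i$th term of $\rho(\theta,\theta')^2$. Since $\sum_k(D_{ik}+D'_{ik})\leq4B$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:max}
\max_k|x_{ik}-x'_{ik}|\leq|x_{i1}-x'_{i1}|+\sum_k|D_{ik}-D'_{ik}|\leq C\rho_i .
\end{equation}
Let $P_{ik}=\pr_\theta(J_i=k)$, and use a bar for quantities at $\bar\theta$. For $k\in\{0,M_i\}$ we have $\bar P_{ik}\geq c$ and $|P_{ik}-\bar P_{ik}|\leq C\rho_i$. For the other $k$ we have $P_{ik}=D_{ik}/q(x_{ik},x_{i,k+1})$, so
\[
\bar P_{ik}\geq c\bar D_{ik},\qquad|P_{ik}-\bar P_{ik}|\leq C(|D_{ik}-D'_{ik}|+\bar D_{ik}\rho_i).
\]
Both probabilities vanish if $\bar D_{ik}=0$. Bounding each subject's divergence by the chi-squared divergence, and using $\sum_k\bar D_{ik}\leq2B$, we obtain
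\[
\mathrm{KL}(P_\theta\,\|\,P_{\bar\theta})\leq\sum_{i,k}(P_{ik}-\bar P_{ik})^2/\bar P_{ik}\leq C\rho(\theta,\theta')^2 .
\]
Thus \eqref{eq:twopoint} applies to every pair with $\rho\leq cz_a$, for some $c\leq1$. It gives $\Len_a(L)\geq\omega(cz_a)/16\geq c\,\omega(z_a)/16$. \qed

\medskip
\emph{Proof of Corollary \ref{cor:band}.} The grid is finite because $s\mapsto K_s$ is continuous on a compact set. Coverage follows from a union bound and $|\beta(s)-\beta([s])|\leq R/n$. By \eqref{eq:scale},
\[
\omega_{[s]}(z_n)\leq\omega_s(z_n)+2R/n\leq(z_n/z_a)\,\omega_s(z_a)+2R/n,
\]
and Theorem \ref{thm:main} gives the width bound. Under Condition \ref{c:holder}, $\log N\leq C\log n$. \qed

\section{Proofs of Theorem \ref{thm:oracle} and Corollary \ref{cor:sobolev}}
The next lemma compares the best sample weights with population weights, an argument also used by \citet{Hirshberg2020}. The function $b$ is defined in Section \ref{sec:infer}.

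\begin{lemma}\label{lem:design}
Let the designs be independent and identically distributed, and let $x_i(\theta)$ be the index at one examination of subject $i$ selected by a fixed rule. Let $u\geq1$, $\lambda=u/n$ and $\sigma>0$. Suppose that a function $\zeta_i$ of the $i$th design satisfies $|\zeta_i|\leq C\sigma/\lambda$, $E(\zeta_i^2)\leq C\sigma^2/\lambda$ and
\[
\bigl|L(\theta)-L(\theta')-E[\zeta_i\{x_i(\theta)-x_i(\theta')\}]\bigr|\leq C\sigma\qquad(\theta,\theta'\in\Theta).
\]
Place the weight $w_i=\zeta_i/n$ on the selected examination. Then $b(w)+u^{1/2}\|w\|\leq C\sigma$ with probability at least $1-e^{-u}$.
\end{lemma}

\begin{proof}
The variables $u^2w_i^2/\sigma^2$ are bounded by $C$, and their means sum to at most $Cu$. Bernstein's inequality gives $u^{1/2}\|w\|\leq C\sigma$ with probability at least $1-e^{-u}/10$. Apply the first bound of Lemma \ref{lem:chain} to independent signs $\xi_i$, conditionally on the design. It follows that $\sup_\theta|\sum_i\xi_iw_ix_i(\theta)|\leq C\sigma$ with probability at least $1-e^{-u}/5$.

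Each sum $\sum_iw_ix_i(\theta)$ has variance at most $C\sigma^2$. For $y$ exceeding a large multiple of $\sigma$, the symmetrization inequality \citep[Lemma 2.3.7]{vdVW1996} therefore states that
\[
\pr\Bigl[\sup_\theta\Bigl|\sum_iw_ix_i(\theta)-E\{\zeta_1x_1(\theta)\}\Bigr|>y\Bigr]\leq4\,\pr\Bigl\{\sup_\theta\Bigl|\sum_i\xi_iw_ix_i(\theta)\Bigr|>y/4\Bigr\}.
\]
Taking $y=C\sigma$ and using the last hypothesis bounds $b(w)$.
\end{proof}

\emph{Proof of Theorem \ref{thm:oracle}.} Fix $s$ and write $\sigma=\sigma_\lambda(s)$. The case $\sigma=0$, in which $K_s=0$, is trivial. Let $h=(\Sigma+\lambda)^{-1}e_s$. Then
\begin{equation}\label{eq:ridge}
\langle h,e_s\rangle=\langle h,\Sigma h\rangle+\lambda\|h\|^2=\sigma^2/\lambda,\qquad\text{so}\qquad\|h\|\leq\sigma/\lambda .
\end{equation}

(i) Let $u=\log(nN/a)$ and $\lambda=u/n$, and let $P_W$ be the law of $W$. By Condition \ref{c:overlap}, the measure $c_1P_W\otimes\Pi$ has a density $\pi(W,V)\in[0,1]$ with respect to the law of $(W,V)$. Put $\zeta=c_1^{-1}\pi(W,V)\langle h,W-EW\rangle$. By \eqref{eq:ridge}, $|\zeta|\leq C\sigma/\lambda$ and $E(\zeta^2)\leq c_1^{-1}\langle h,\Sigma h\rangle\leq C\sigma^2/\lambda$. Moreover,
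\[
E[\zeta\{\langle\vartheta,W\rangle+\Psi(V)\}]=\langle\Sigma h,\vartheta\rangle=\beta(s)-\lambda\langle h,\vartheta\rangle,
\]
and $|\lambda\langle h,\vartheta\rangle|\leq R\sigma$. Thus Lemma \ref{lem:design} applies. On its event, \eqref{eq:max} and $z_n^2\leq u$ give
\[
\omega_s(z_n)\leq2b(w)+Cz_n\|w\|\leq C\sigma_\lambda(s).
\]
This holds at all grid points with probability at least $1-1/n$. The claim follows because $\lambda\leq C_a\lambda_n$ and $|\sigma_\lambda(s)-\sigma_\lambda([s])|\leq1/n$.

(ii) Let $\lambda=1/n$ and $\vartheta_1=\epsilon\lambda h/\sigma$, for a small constant $\epsilon>0$. By \eqref{eq:ridge}, $\|\vartheta_1\|\leq\epsilon$, $\var\langle\vartheta_1,W\rangle\leq\epsilon^2/n$ and $\langle\vartheta_1,e_s\rangle=\epsilon\sigma$. Add $\vartheta_1$ to $\vartheta_0$, and multiply $\Lambda_0$ by $\exp(-\langle\vartheta_1,EW\rangle)$. The new parameter lies in $\oT$, and it changes the log hazard by $\delta=\langle\vartheta_1,W-EW\rangle$. Given the design, the event time under the two parameters is the same function of an exponential variable with rate $1$ or $e^\delta$. The divergence between the uncensored samples is therefore at most $nE(e^\delta-1-\delta)\leq C\epsilon^2$. Now apply \eqref{eq:twopoint}. \qed

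\medskip
\emph{Proof of Corollary \ref{cor:sobolev}.} Condition \ref{c:bounded} holds because $\nu>1$, and Condition \ref{c:holder} holds with $\gamma=1/2$. Put $\|f\|_{(b)}^2=\sum_jj^{2b}(\int f\psi_j)^2$, so that $\var(\int fZ)=3\|f\|^2_{(-\nu/2)}$. Let $\chi$ be a fixed smooth function with compact support, and suppose that $\chi_h=\chi\{(\cdot-s)/h\}$ is supported in $(0,1)$, where $0<h\leq1$. We claim that
\begin{equation}\label{eq:bump}
\|\chi_h\|_{(b)}\leq Ch^{1/2-b}
\end{equation}
for each fixed $b\geq0$, and also for $-2l\leq b<0$ if $\chi$ is the derivative of order $2l$ of a smooth function with compact support. Indeed, differentiating such a function twice multiplies its coefficient on $\psi_{j+1}$ by $-j^2\pi^2$. This proves \eqref{eq:bump} at even integers $b$, and H\"older's inequality gives the intermediate values.

For the upper bound, take $\chi$ with integral one and vanishing moments of orders $1,\ldots,m-1$. Let it be supported in $(0,1)$ if $s\leq1/2$ and in $(-1,0)$ otherwise. For $h\leq1/2$, Taylor's formula and \eqref{eq:bump} give
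\[
|\beta(s)|\leq Ch^{m-1/2}\|\beta\|_{\cH}+h^{-1}\Bigl|\int\beta\chi_h\Bigr|\leq Ch^{m-1/2}\|\beta\|_{\cH}+Ch^{-(1+\nu)/2}\|\beta\|_{(-\nu/2)} .
\]
Since $X$ and $Z$ are independent, the constraint in \eqref{eq:sigma} implies $\|\beta\|_{\cH}\leq1$ and $\|\beta\|^2_{(-\nu/2)}\leq\lambda$. Taking $h=\lambda_n^{1/(2m+\nu)}$ gives $\sigma_{\lambda_n}(s)\leq Cr_n$, and Theorem \ref{thm:oracle}(i) applies.

For the lower bound, keep this $h$. Take $\chi\neq0$ supported in $(0,1)$ and satisfying \eqref{eq:bump} with $b=-\nu/2$. Let $\beta_j(s)=\epsilon h^{m-1/2}\chi(s/h-j+1)$ for $1\leq j\leq\lfloor1/h\rfloor$, with $\alpha=0$ and $\Lambda$ fixed. For small $\epsilon$ these parameters lie in $\oT$, and the $\beta_j$ are $\epsilon\|\chi\|_\infty r_n$ apart in the supremum norm. Each uncensored sample has divergence at most $Cn\epsilon^2h^{2m+\nu}=C\epsilon^2\log n$ from the sample with $\beta=0$. By Fano's inequality, for small $\epsilon$ and large $n$, no rule identifies $j$ with probability greater than $1/2$ for all $j$. A band that covers the truth and is everywhere narrower than the separation does identify $j$. Since coverage is at least $3/4$, the claim follows. \qed

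\section{Proof of Theorem \ref{thm:mle}}
Take $d$ groups of $d^2$ subjects. Group $j$ has $Z\equiv j/d$ and is examined at time $2+j/d^3$. Add $2\lceil d^{3/4}\rceil$ subjects examined at time $1$, half with $Z\equiv0$ and half with $Z\equiv1$. Then $n\asymp d^3$, and the added subjects alone give $\omega(1)\leq Cd^{-3/8}\leq Cn^{-1/8}$.

The likelihood depends on $\beta$ only through $b=\int\beta$, and constant functions are not penalized. So any maximizer has a value of $b$ that maximizes $\mathrm{pl}(b)$, the loglikelihood ratio against the truth maximized over $\Lambda$. The added subjects contribute at most $Cd^{3/4}$ to this ratio. They contribute at least $-Cd^{3/4}$ when $|b|\leq1$ and $\Psi(1)=0$.

Let $x_j$ be the index of group $j$, let $x_j^0$ be its true value, and put $y_j=d(x_j-x_j^0)$. Let $\zeta_j$ be the derivative of that group's loglikelihood with respect to $y_j$ at zero. The $\zeta_j$ are independent and centred, with variances bounded below and fourth moments bounded above; in particular $E|\zeta_j|\geq c$.

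With probability tending to one, the proportion of events in every group lies in $[0.8,0.9]$. Each group's loglikelihood is concave in $x_j$, with its maximum where $G(x_j)$ equals that proportion. On this event, for $|b|\leq1$, truncating $\Psi$ to $[-1,2]$ does not lower any group's likelihood. On that range the loglikelihood is strongly concave, and the loglikelihood ratio of group $j$ lies between $\zeta_jy_j-Cy_j^2$ and $\zeta_jy_j-cy_j^2$.

At $b=-1$, any $y$ with $|y_j|\leq1/2$ corresponds, for large $d$, to a nondecreasing $\Psi$ with values in $[0,2]$ and $\Psi(1)=0$. Take $y_j$ equal to a small constant times the sign of $\zeta_j$. This shows that $\mathrm{pl}(-1)\geq c_2d$ with probability tending to one, for some $c_2>0$.

For $|b|\leq\epsilon\leq1$ and large $d$, monotonicity of $\Psi$ forces $y_{j+1}-y_j\geq-2\epsilon$. The total variation of $y$ is then at most $4\epsilon d+2\|y\|$. Divide $\{1,\ldots,d\}$ into consecutive blocks of length $k$, the last possibly shorter, and let a bar denote averaging within blocks. Put $\zeta_j^*=\zeta_jI(|\zeta_j|>k)$. We have $\|y-\bar y\|_1\leq k(4\epsilon d+2\|y\|)$ and $\|y-\bar y\|\leq\|y\|$. Hence
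\[
\zeta^\top y=\bar\zeta^\top y+\zeta^\top(y-\bar y)\leq4k^2\epsilon d+(\|\bar\zeta\|+\|\zeta^*\|+2k^2)\|y\|,
\]
and so
\[
\sup_{|b|\leq\epsilon}\mathrm{pl}(b)\leq4k^2\epsilon d+C(\|\bar\zeta\|^2+\|\zeta^*\|^2+k^4+d^{3/4}).
\]
For $d\geq k$, $E(\|\bar\zeta\|^2+\|\zeta^*\|^2)\leq Cd/k$. Choose $k$ large and then $\epsilon$ small. By Markov's inequality, the right side is less than $c_2d$ with probability at least $3/4$ for all large $d$. Intersecting the three events completes the proof. \qed

\section{Proofs of Theorems \ref{thm:convex} and \ref{thm:timedep}}
\emph{Proof of Theorem \ref{thm:convex}.} Condition \ref{c:sep} bounds the $M_i$. Honesty of \eqref{eq:band2} follows from \eqref{eq:lina} with $u=z_n^2$ and a union bound.

For the width, let $\theta^\circ\in\oT$ have $\alpha=0$, $\beta=0$ and $\Psi(t)=Bt/\tau$. The averages of $\theta$ and $\theta'$ with $\theta^\circ$ have $D_{ik}\geq Bc_0/(2\tau)$, so the value of $\rho$ between them is at most $C\|x-x'\|$. By \eqref{eq:scale}, for some $A\leq C\omega(z_n)$,
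\[
L(\theta)-L(\theta')\leq A\max(1,\|x-x'\|/z_n)\qquad(\theta,\theta'\in\oT).
\]
For each pair, the minimum of $L(\theta)-L(\theta')-w^\top(x-x')$ over $\|w\|\leq A/z_n$ is therefore at most $A$. The minimax theorem gives a single such $w$ with $2b(w)\leq A$. Hence $\min_w\{b(w)+z_n\|w\|\}\leq C\omega(z_n)$. Since $\widehat{\se}\leq C\|w\|$, both widths are bounded as in the proof of Corollary \ref{cor:band}.

For the coverage of \eqref{eq:band3}, put $u=\log(2N/a)$ and $\eta=\ell^{1/3}u^{1/2}$. We may assume that $\eta$ is below a small constant, since otherwise the claim is empty. Grid points with $w=0$ are always covered, so fix one with $w\neq0$.

Here $\cN(x^0)=\sum w_{ik}\varepsilon_{ik}/g(x^0_{ik})$. Its variance $\se^2$ is given by the formula for $\widehat{\se}^{\,2}$ with $x^0$ in place of $\widetilde x$. The $i$th subject's contribution changes by $|w_{ik}|/g(x^0_{ik})$ between the outcomes $J_i=k-1$ and $J_i=k$, each of which has probability at least $\pi_0$. Thus $\se^2\geq c\|w\|^2$.

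Apply \eqref{eq:linb} with $u+\log(1/\ell)$ in place of $u$. Outside an event of probability $\ell e^{-u}$, its left side is at most $C\ell^{1/3}\|w\|$. Since $\Gamma$ is Lipschitz, we then also have
\[
|\widehat{\se}^{\,2}-\se^2|\leq C\|w\|(\|w\|_\infty\mathcal{Q})^{1/2}\leq C\ell^{2/3}\se^2 .
\]
On this event, a failure of coverage at the grid point implies $|\cN(x^0)|>y\,\se$, where $y=(2u)^{1/2}-C\ell^{1/3}$. Each subject contributes at most $C\ell\,\se$ to $\cN(x^0)$ in absolute value. By Bernstein's inequality,
\[
\pr\{|\cN(x^0)|>y\,\se\}\leq2\exp\{-y^2/(2+C\ell y)\}\leq2e^{-u+C\eta}.
\]
Summing over the grid bounds the probability of noncoverage by $ae^{C\eta}+a\ell/2\leq a+C\eta$. \qed

\medskip
\emph{Proof of Theorem \ref{thm:timedep}.} The time integrals in \eqref{eq:timedep} are bounded above and away from zero, so $\cX$ is bounded and the logarithm is Lipschitz on their range. We show that their log covering number in any $L_2(Q)$ is at most $C\epsilon^{-1}\log(1/\epsilon)$ for $\epsilon\leq1/2$.

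Restrict $\alpha$ and $\Lambda(\tau)$ to $\epsilon$-nets, and put $\phi_{ik}(t)=I(t\leq U_{ik})\exp\{\alpha^\top X_i(t)\}$. Each $\phi_{ik}$ is bounded and has total variation at most $C$. Replacing $\mathrm{d}\Lambda$ by $d=\lceil1/\epsilon\rceil$ equal masses at its quantiles thus changes each integral by at most $C\epsilon$. The curve $t\mapsto\phi(t)$ has variation at most $C$ in $L_1(Q)$. Its range therefore has an $\epsilon^2$-net in $L_1(Q)$ with $C\epsilon^{-2}$ points, which by boundedness is a $C\epsilon$-net in $L_2(Q)$. Replacing each of the $d$ values of $\phi$ by a net point leaves at most $(C\epsilon^{-2})^d$ possibilities. This proves the entropy bound.

The entropy integral of $\cX$ is thus uniformly bounded. Hence the first bound of Lemma \ref{lem:chain}, inequality \eqref{eq:lina} and Lemma \ref{lem:design} remain valid, and honesty of \eqref{eq:band2} follows as before.

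For the width, let $W=\int Z(s)K_s\,\mathrm{d}s$, with covariance $\Sigma$. Let $W^\perp=W-E\{W\mid X(\cdot),U_1\}$, with covariance $\Sigma^\perp\geq c_1\Sigma$. Take $u=\log(nN/a)$, $\lambda=u/n$, $h=(\Sigma^\perp+\lambda)^{-1}K_s$ and $\zeta=\langle h,W^\perp\rangle$. Put $\sigma^2=\lambda\langle h,K_s\rangle\leq c_1^{-1}\sigma^Z_\lambda(s)^2$. The variable $\zeta$ is orthogonal to every bounded function of $\{X(\cdot),U_1\}$, so
\[
E\{\zeta_ix_{i1}(\theta)\}=\langle\Sigma^\perp h,\beta\rangle=\beta(s)-\lambda\langle h,\beta\rangle .
\]
By \eqref{eq:ridge} with $\Sigma^\perp$ in place of $\Sigma$, Lemma \ref{lem:design} applies to the first examination. It gives $\min_w\{b(w)+z_n\|w\|\}\leq C\sigma^Z_\lambda(s)$ at all grid points with probability at least $1-1/n$. The proof concludes as for Theorem \ref{thm:oracle}(i). \qed

\end{document}
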